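# The cost of grounding in GMRES for singular generalized saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In (M. Masoudi, D.K. Salkuyeh, Semi-convergence of the EPSS method for singular generalized saddle point problems, arXiv, 2019) it is recorded as an open problem why Krylov methods converge faster for a singular saddle point system than for the nonsingular system obtained by grounding, that is, by fixing unknowns. We answer this question for full GMRES, for uniformly stable problems of order $N$, and for uniformly stable preconditioners that grounding changes by a matrix of bounded rank. No normality is assumed.

Suppose that the unit null vector is unique up to a scalar and has an entry of order $N^{-1/2}$ at the grounded unknown. Suppose also that the singular iteration has a convergence factor $\rho\in(0,1)$ which persists for $\log^6N$ steps. Then, for small tolerances bounded below by a negative power of $N$, grounding raises the worst-case iteration count by $(1+o(1))\log N/|\log\rho|$. The proof rests on upper and lower bounds for GMRES under arbitrary low-rank perturbations. For the stabilized $Q_1$–$P_0$ Oseen problem with a shift-splitting preconditioner and fixed parameters, we prove that the singular count is bounded, while the grounded worst-case count is of exact order $\log(1/h)$.

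## 1 Introduction

We are concerned with the linear system

$$
\mathcal Au=\begin{bmatrix}A&B^*\\-B&C\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=b. \tag{1}
$$

Here $A\in\mathbb C^{n\times n}$ has a positive definite Hermitian part and $C\in\mathbb C^{m\times m}$ has a positive semidefinite one. The matrix $\mathcal A$ has order $N=n+m$ and is singular, and $b$ lies in its range. Enclosed flows and electric networks give such systems, since pressures and potentials are determined only up to a constant.

One may iterate on (1) itself, or first *ground* it by fixing enough unknowns to make it nonsingular. Masoudi and Salkuyeh [16] take the first course for their extended positive-definite and skew-Hermitian splitting (EPSS) method [15]. They refer to experiments of Cao [6], in which the singular systems were solved markedly faster, and they state that the reason is an open problem.

Parts of an explanation are known. Grounding can worsen the condition number [3], and small isolated eigenvalues enlarge the usual convergence bounds [1, 5]. For a weak Galerkin discretization of the Stokes problem with block preconditioners, Huang and Wang [10] obtained upper bounds with a logarithmic penalty for pinning. A larger upper bound, however, does not show that an iteration is slower. Moreover, the eigenvalues of a nonnormal matrix do not determine the convergence of GMRES [19].

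Grounding is a low-rank perturbation, and such perturbations have also been studied. Nevanlinna [17] described the asymptotic convergence factor of an operator, and bounds insensitive to low-rank changes were developed in [12, 18]. Lower bounds for normal plus low-rank matrices appear in [11]. Farrell [8] treated exact termination, and Carr, de Sturler and Embree [7] treated perturbations of the identity. Blechta [2] proved stability of linear convergence when the residual contracts at every step, and asked about contraction over several steps.

In this article we bound GMRES for a perturbed matrix from both sides by the ideal GMRES curve of the unperturbed one. The upper bound (Theorem 1) allows contraction over any number of steps. For bounded condition numbers, it shows that a rank-one change turns $k$ ideal steps into at most $O(k^2)$ steps, and this order is attained. The lower bound (Theorem 2) concerns true GMRES residuals. Theorem 3 applies both to grounding under the stability assumptions (A1)–(A4). For nullity one and a persistent convergence factor, the bounds agree in the leading term. At least half of the delay then also occurs for random right-hand sides, at tolerances below $1/(N\log^2N)$. Theorem 4 gives the order of the delay for the discretization used in [16]. Arithmetic is exact throughout.

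We write $\|\cdot\|$ for the Euclidean and spectral norms and $X^+$ for the Moore–Penrose inverse. The singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are continued by zeros. The space of polynomials of degree at most $k$ is $\mathbb P_k$. HPD means Hermitian positive definite, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

## 2 Convergence of GMRES under low-rank perturbations

**Definition 1.** For a square matrix $K$ and a vector $b\ne0$, let

$$
R_k(K,b)=\min_{p}\frac{\|p(K)b\|}{\|b\|},\qquad \psi_k(K)=\min_p\|p(K)\|,\qquad \rho_T(K)=\min_{1\le k\le T}\psi_k(K)^{1/k},
$$

where $p\in\mathbb P_k$ and $p(0)=1$. Let $\mathrm{IT}(K,b,\varepsilon)$ be the least $k$ with $R_k(K,b)\le\varepsilon$, and let $\mathrm{IT}(K,\varepsilon)=\max_b\mathrm{IT}(K,b,\varepsilon)$.

Thus $R_k$ is the relative GMRES residual, and $\psi_k\ge R_k$ is the ideal GMRES residual [9]. These quantities do not change when $K$ is scaled. In this section $K$ and $L$ are nonsingular matrices with

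$$
\|K\|\le1,\qquad \|L\|\le1,\qquad \|K^{-1}\|\le\kappa,\qquad \operatorname{rank}(L-K)\le r,\quad r\ge1. \tag{2}
$$

Put $t=1/(2\kappa)$. For $f(z)=a\prod_i(z-\theta_i)$ we use the Mahler measure on the circle of radius $t$,

$$
\mu(f)=|a|\prod_i\max(t,|\theta_i|).
$$

It is multiplicative, and $\mu(f)\ge|f(0)|$. For distinct nonzero numbers $\lambda_1,\dots,\lambda_d$ we put

$$
\Lambda=\sum_i\prod_{l\ne i}\frac{|\lambda_l|}{|\lambda_l-\lambda_i|},
$$

so that $\Lambda=1$ when $d=1$.

**Lemma 1.** *Let $k\ge1$ and $0\ne f\in\mathbb P_k$.*

*(a) Every square matrix $X$ satisfies $\|f(X)\|\le(1+2\kappa\|X\|)^k\mu(f)$. The coefficient vector of $f$ has $1$-norm at most $(1+2\kappa)^k\mu(f)$.*

*(b) There is $q\in\mathbb P_k$ with $q(0)=\mu(q)=1$ and $\sigma_j(f(K))\ge\mu(f)\sigma_j(q(K))$ for all $j$. In particular, $\|f(K)\|\ge\mu(f)\psi_k(K)$.*

*(c) If $f(0)=1$, and $|\lambda_i|\le1/(4\kappa k)$ and $|f(\lambda_i)|\le1/(2\Lambda)$ for all $i$, then*

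$$
\mu(f)\ge\Big(2e\prod_i4\kappa k|\lambda_i|\Big)^{-1}.
$$

*Proof.* Part (a) follows factor by factor.

For (b), take $q=\prod_{|\theta_i|>t}(1-z/\theta_i)$. Up to a unimodular constant,

$$
f(K)=\mu(f)\,q(K)\prod_{|\theta_i|\le t}(K-\theta_iI)/t.
$$

Each factor in the last product has smallest singular value at least $1$.

For (c), let $p$ be the Lagrange interpolant of $f$ at the $\lambda_i$. Then $|p(0)|\le1/2$, so the interpolation error formula gives

$$
\big|f[0,\lambda_1,\dots,\lambda_d]\big|\prod_i|\lambda_i|\ge1/2.
$$

On the circle $|z|=1/(2\kappa k)$ we have $|f|\le e\mu(f)$ by (a). Cauchy's formula therefore bounds the divided difference by $e\mu(f)(4\kappa k)^d$. ∎

The next proof obtains a residual polynomial by truncating a perturbation determinant. This idea follows Nevanlinna's approach [12, 17].

**Theorem 1.** *Assume (2), and let $\delta=|\det L/\det K|$. For all integers $k\ge1$ and $s>r$,*

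$$
\psi_{sk}(L)\le\frac2\delta\,\big(s(6\kappa)^{k+1}\big)^r\,\psi_k(K)^{s-r}.
$$

*Proof.* By Lemma 1(b), the value $\eta=\psi_k(K)\le1$ is attained by some $q$ with $q(0)=\mu(q)=1$. Put $P=q^s$, $H=2(5\kappa)^k$ and $\mathcal R(z)=(zI-K)^{-1}$. All integrals below are over $|z|=2$, where $\|\mathcal R\|\le1$ and $|q|\le H/2$.

Let $K_1,\dots,K_j$ be the commuting copies of $K$ acting on the factors of a $j$-fold tensor product. Divided differences of a polynomial $f$ satisfy

$$
f[K_1,\dots,K_j]=\frac1{2\pi i}\oint f(z)\,\mathcal R(z)^{\otimes j}\,dz.
$$

Hence every divided difference of $q$ in these matrices has norm at most $H$. By the Leibniz rule, $P[K_1,\dots,K_j]$ is a sum of at most $s^{j-1}$ products of $s$ such differences. In each product at least $s-j+1$ factors have the form $q(K_l)$. Therefore

$$
\|P[K_1,\dots,K_j]\|\le(sH)^{j-1}\eta^{s-j+1},\qquad 1\le j\le r+1. \tag{3}
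$$

Let $\Delta_j=P[0,K_1,\dots,K_j]-\prod_{l\le j}(-K_l^{-1})$. Then $\Delta_0=0$ and $\Delta_j=K_j^{-1}(P[K_1,\dots,K_j]-\Delta_{j-1})$. Since $2\eta\le sH$, induction gives

$$
\|\Delta_j\|\le(\kappa sH)^j\eta^{s-j},\qquad j\le r. \tag{4}
$$

Write $L-K=XY^*$ with $r$ columns in each factor, those of $X$ of norm at most $2$ and those of $Y$ of norm at most $1$. Expansion in principal minors gives

$$
D(z):=\frac{\det(zI-L)}{\det(zI-K)}=\sum_{\mathcal I\subseteq\{1,\dots,r\}}(-1)^{|\mathcal I|}\det(Y_{\mathcal I}^*\mathcal RX_{\mathcal I}). \tag{5}
$$

For unit vectors $v,w$, apply this formula to $L+\xi vw^*$ and differentiate at $\xi=0$. We obtain

$$
D(z)\,w^*(zI-L)^{-1}v=\sum_{\mathcal I}(-1)^{|\mathcal I|}\det\big([Y_{\mathcal I},w]^*\,\mathcal R\,[X_{\mathcal I},v]\big). \tag{6}
$$

A determinant of order $j$ in (5) or (6) is a matrix element of $\mathcal R^{\otimes j}$ between two exterior products that do not depend on $z$. By Hadamard's inequality, the product of their norms is at most $2^{|\mathcal I|}$.

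Let $Q\in\mathbb P_{sk}$ be the polynomial part of the Laurent series of $PD$ at infinity. The remainder is analytic for $|z|>1$ and is $O(1/z)$. Thus

$$
Q(L)=\frac1{2\pi i}\oint PD\,(zI-L)^{-1}dz,\qquad Q(0)=\frac1{2\pi i}\oint PD\,\frac{dz}z.
$$

From (3) and (6),

$$
\|Q(L)\|\le\sum_j\binom rj(2sH)^j\eta^{s-j}.
$$

From (4) and (5),

$$
|Q(0)-D(0)|\le\sum_j\binom rj(2\kappa sH)^j\eta^{s-j}.
$$

Both sums are at most $\gamma=(3\kappa sH)^r\eta^{s-r}$. If $\gamma\le\delta/2$, then $|Q(0)|\ge\delta/2$, and $Q/Q(0)$ shows that $\psi_{sk}(L)\le2\gamma/\delta$. Otherwise this inequality is trivial. Finally, $3\kappa H\le(6\kappa)^{k+1}$. ∎

**Corollary 1.** *Assume (2), $\|L^{-1}\|\le\kappa$ and $\psi_k(K)\le1/2$. For $0<\varepsilon<1$ we have $\psi_j(L)\le\varepsilon$ for some*

$$
j=O\big(rk^2\log(2\kappa r)+k\log(1/\varepsilon)\big).
$$

*Conversely, for every even $k\ge4$ there are such matrices with $r=1$ and $\kappa=6$, and a vector $b$ with $R_j(L,b)>0.9$ for all $j<k^2/2$.*

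*Proof.* At most $r$ eigenvalues of $KL^{-1}$ differ from $1$, and all have modulus at most $\kappa$. So $\delta\ge\kappa^{-r}$, and Theorem 1 gives the first assertion.

For the second, let $k=2\ell$, and let $e_0,\dots,e_\ell$ be the standard basis of $\mathbb C^{\ell+1}$. Define $Je_a=e_{a+1}$ for $1\le a<\ell$ and $Je_0=Je_\ell=0$. The matrix $\Delta=\operatorname{diag}(2,1,\dots,1)$ commutes with $J$. Let $K$ act on $k$ copies of $\mathbb C^{\ell+1}$, mapping each copy cyclically to the next by

$$
\underbrace{\Delta(I+J/2),\ \Delta,\ \dots,\ \Delta}_{\ell},\ \underbrace{\Delta^{-1},\dots,\Delta^{-1}}_{\ell}.
$$

Obtain $L$ by adding $e_1e_0^*$ to the first $\Delta^{-1}$. Both matrices have norm at most $2$ and inverses of norm at most $3$, so we may halve them and take $\kappa=6$. Before halving, $\|I-K^k\|\le1/2$.

On the first copy, $L^k$ acts as $F=I+J/2+2^\ell e_1e_0^*$. In that copy take

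$$
b=e_0,\qquad w=e_0+\sum_{a=1}^{\ell-1}(-1)^a2^{a-1-\ell}e_a.
$$

Then $w^*Fe_a=0$ for $a\le\ell-2$. Hence $w^*L^jb=0$ for $1\le j<k\ell$. For these $j$ we get $R_j(L,b)\ge1/\|w\|\ge\sqrt{12/13}$. ∎

We turn to lower bounds. The next lemma shows that a polynomial cannot be very small at $L$, even after some singular values are discarded, unless ideal GMRES for $K$ eventually speeds up.

**Lemma 2.** *Assume (2). Let $j,k\ge1$ and $T\ge3(j+rk)k^3\log_2^2(27\kappa)$. Every nonzero $f\in\mathbb P_k$ satisfies*

$$
\sigma_{j+1}(f(L))\ge\tfrac18\,\rho_T(K)^{k+1}\mu(f).
$$

*Proof.* The range of $f(L)-f(K)$ lies in $\sum_{a<k}K^a\operatorname{range}(L-K)$, so its rank is at most $rk$. Put $l=j+rk$. It suffices to prove the bound for $\sigma=\sigma_{l+1}(f(K))$.

By Lemma 1(b) we may assume $f(0)=\mu(f)=1$. We may also assume $\sigma<1/8$ and $\rho_T(K)>0$. The order of $K$ then exceeds $l$, by the Cayley–Hamilton theorem.

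Fix $\eta\in(\sigma,1/8]$, and put $H=(3\kappa)^k$ and $a=\log_2(9H)$. By the singular value decomposition and Lemma 1(a),

$$
X:=f(K)=X_0+X_1,\qquad \|X_0\|\le\eta,\quad \|X_1\|\le H,\quad \operatorname{rank}X_1\le l.
$$

For $|w|>\eta$, let $F(w)=I-X_1(wI-X_0)^{-1}$ and $D(w)=\det F(w)$. At most $l$ singular values of $F$ exceed $1$. For $|w|\ge2\eta$, it follows that $|D|$ and $\|\operatorname{adj}F\|$ are at most $(1+2H/|w|)^l$.

Set $s=l+\lceil la^2\rceil+1$, and let $g(w)=\prod_{i=1}^s(w-w_i)$ be the polynomial part of $w^sD(w)$ at infinity. As in Theorem 1, $g(X)$ is the Cauchy integral over a large circle of

$$
w^sD(w)(wI-X)^{-1}=w^s(wI-X_0)^{-1}\operatorname{adj}F(w).
$$

The right side is analytic for $|w|>\eta$. Moving the contour to $|w|=2\eta$ gives

$$
\|g(X)\|\le2(4H)^l(2\eta)^{s-l}. \tag{7}
$$

Let $n_0$ be the number of $w_i$ with $|w_i|>1/2$. On $|w|=1/4$, the geometric mean of $|g|$ is at most its root mean square. By Parseval's identity, the latter is at most that of $|w^sD|$. Jensen's formula therefore gives $4^{-s}2^{n_0}\le4^{-s}(9H)^l$, so $n_0\le la$.

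If $|w_i|\le1/2$, then $\mu(f-w_i)\ge|1-w_i|\ge1/2$. If $|w_i|>1/2$, then Lemma 1(a) and a null vector of $X_1$ give

$$
H\mu(f-w_i)\ge\|X-w_iI\|\ge1/4.
$$

Thus $\mu(g\circ f)\ge2^{-s}(4H)^{-n_0}$. By Lemma 1(b) and (7),

$$
\psi_{sk}(K)\le2^{l+1}(4H)^{l+n_0}(4\eta)^{s-l}\le2^{la^2+1}(4\eta)^{s-l}\le(8\eta)^{s-l},
$$

where we used $\log_2(4H)\le a-1$.

Since $k\le a\le k\log_2(27\kappa)$ and $s\le3la^2$, we have $sk\le T$ and $sk\le(s-l)(k+1)$. Hence

$$
\rho_T(K)^{(s-l)(k+1)}\le\rho_T(K)^{sk}\le\psi_{sk}(K)\le(8\eta)^{s-l}.
$$

Now let $\eta\downarrow\sigma$. ∎

To pass from singular values to a single right-hand side, we use a maximal volume argument. It is a quantitative form of the fact that locally linearly dependent operators have a combination of low rank [4].

**Lemma 3.** *Suppose that the minimal polynomial of $L$ has degree greater than $k$, and let $y_1,\dots,y_d$ be unit vectors. There is a unit vector $b$ with $|y_i^*b|\ge(8d)^{-d-1}$ for all $i$ and*

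$$
\|f(L)b\|\ge\frac{\sigma_{k+2}(f(L))}{\sqrt{(d+1)(k+1)}}\qquad\text{for all } f\in\mathbb P_k.
$$

*Proof.* The map $\Phi(x)=x\wedge Lx\wedge\dots\wedge L^kx$ is not identically zero. The map

$$
F(x)=\prod_i(y_i^*x)^{k+1}\,\Phi(x)
$$

is a homogeneous polynomial of degree $D=(d+1)(k+1)$. Let $b_0$ and $b$ maximize $\|\Phi\|$ and $\|F\|$, respectively, on the unit sphere.

Put $a=1/(4d)$. For a uniformly random unit vector $v$ in the span of the $y_i$, each event $|y_i^*v|<2a$ has probability at most $4a^2d=1/(4d)$. So some $v$ avoids all of them. The polynomial $\xi\mapsto\Phi(v+a\xi b_0)$ has leading coefficient $a^{k+1}\Phi(b_0)$. Its norm is therefore at least $a^{k+1}\|\Phi(b_0)\|$ for some $|\xi|=1$. Normalizing $v+a\xi b_0$ yields

$$
\|F(b)\|\ge(a/2)^D\|\Phi(b_0)\|.
$$

Hence $\prod_i|y_i^*b|\ge(a/2)^{d+1}$, which proves the first assertion.

For a unit vector $h\perp b$, we have $\|F(b+\xi h)\|^2\le(1+|\xi|^2)^D\|F(b)\|^2$. Averaging over $\arg\xi$ and letting $\xi\to0$ gives

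$$
\|F'(b)h\|^2\le D\|F(b)\|^2. \tag{8}
$$

Let $f\ne0$. Since $\Phi(b)\ne0$, we may assume $\|f(L)b\|=1$. Extend $f_0=f$ to a basis $f_0,\dots,f_k$ of $\mathbb P_k$ such that the vectors $v_i=f_i(L)b$ are orthonormal. Then $\Phi(x)$ is a constant multiple of $\bigwedge_if_i(L)x$. Let $\Pi$ be the orthogonal projector onto the complement of the $v_i$. Up to a unimodular factor,

$$
\frac{F'(b)h}{\|F(b)\|}=c\,v_0\wedge\dots\wedge v_k+\sum_iv_0\wedge\dots\wedge\Pi f_i(L)h\wedge\dots\wedge v_k
$$

for some scalar $c$. These terms are mutually orthogonal, so (8) gives $\|\Pi f(L)h\|\le\sqrt D$. As $\Pi f(L)b=0$, we get $\|\Pi f(L)\|\le\sqrt D$. Since $I-\Pi$ has rank $k+1$, it follows that $\sigma_{k+2}(f(L))\le\sqrt D$. ∎

**Theorem 2.** *Assume (2), and let $k\ge1$ and $T\ge9rk^4\log_2^2(27\kappa)$. Let $\lambda_1,\dots,\lambda_d$ be distinct eigenvalues of $L$ of modulus at most $1/(4\kappa k)$. Then*

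$$
\max_bR_k(L,b)\ge c_d\min\left\{\frac1\Lambda,\ \frac{\rho_T(K)^{k+1}}{k^{d+1/2}\,\kappa^d\,|\lambda_1\cdots\lambda_d|}\right\},
$$

*where $c_d>0$ depends only on $d$.*

*Proof.* Assume $\rho_T(K)>0$. Lemma 2 with $j=k+1$ shows that no nonzero $f\in\mathbb P_k$ annihilates $L$. Apply Lemma 3 to unit left eigenvectors $y_i$ belonging to the $\lambda_i$, and let $p\in\mathbb P_k$ with $p(0)=1$.

If $|p(\lambda_i)|>1/(2\Lambda)$ for some $i$, use $\|p(L)b\|\ge|p(\lambda_i)|\,|y_i^*b|$. Otherwise, insert Lemma 1(c) into

$$
\|p(L)b\|\ge\frac{\rho_T(K)^{k+1}\mu(p)}{8\sqrt{(d+1)(k+1)}}, \tag{9}
$$

which follows from Lemmas 2 and 3. ∎

## 3 Convergence of GMRES for singular and grounded problems

We first describe grounding. Since $\mathcal A+\mathcal A^*=\operatorname{diag}(A+A^*,C+C^*)$ is semidefinite, $\mathcal A$ and $\mathcal A^*$ have the same null space, and its vectors have a zero first block. Let $Z\in\mathbb C^{N\times d}$ be an orthonormal basis of this space.

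Grounding imposes $E^*u=0$. Here $E\in\mathbb C^{N\times d}$ has orthonormal columns and a zero first block, and $\Theta=E^*Z$ is nonsingular. Coordinate vectors in $E$ correspond to deleting $d$ rows and columns. Let $U$ and $V$ be orthonormal bases of the orthogonal complements of $Z$ and $E$, both of the form $\operatorname{diag}(I_n,\cdot)$. The grounded matrix and right-hand side are $\hat{\mathcal A}=V^*\mathcal AV$ and $V^*b$.

Put $G=V^*U$. From $G^*G=I-U^*EE^*U$ and $E^*UU^*E=I-\Theta\Theta^*$, the singular values of $G$ other than $1$ are those of $\Theta$ other than $1$. By the polar decomposition, we may choose $U$ so that $G$ is HPD. Then $(V-U)^*(V-U)=2(I-G)$, and with $A_0=U^*\mathcal AU$,

$$
\hat{\mathcal A}=GA_0G,\qquad \det G=|\det\Theta|,\qquad \operatorname{rank}(V-U)=\operatorname{rank}(I-G)\le d. \tag{10}
$$

Let $\mathcal M$ and $\hat{\mathcal M}$ be right preconditioners for the two systems. The GMRES residuals are governed by

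$$
K=U^*\mathcal A\mathcal M^{-1}U\quad\text{(singular problem)},\qquad L=\hat{\mathcal A}\hat{\mathcal M}^{-1}\quad\text{(grounded problem)}.
$$

For a point source without preconditioning, the effect of grounding can be computed exactly.

**Proposition 1.** *Let $d=1$, $\zeta=|\Theta|<1$, $\mathcal M=I$, $\hat{\mathcal M}=I$ and $b=(I-ZZ^*)E$. Until the singular iteration terminates,*

$$
R_k(L,V^*b)^{-2}-1=\zeta^2\big(R_k(K,U^*b)^{-2}-1\big).
$$

*Proof.* Let $f=U^*E/\|U^*E\|$. Then $G=I-(1-\zeta)ff^*$ and $L=GKG$, and both right-hand sides are multiples of $f$. The Arnoldi relation $KQ_k=Q_{k+1}H$, started at $f$, becomes $LQ_k=Q_{k+1}D_{k+1}HD_k$, where $D_k=\operatorname{diag}(\zeta,1,\dots,1)$. If $w$ spans the null space of $H^*$, then $R_k(K,f)=|w_1|/\|w\|$. The same formula holds for $L$, with $D_{k+1}^{-1}w$ in place of $w$. ∎

Now consider a sequence of problems with $N\to\infty$ and $d$ fixed. "Bounded" means bounded uniformly in $N$, and $c>0$ denotes constants independent of $N$. We assume the following.

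- **(A1)** The matrices $K$, $K^{-1}$ and $L$ are bounded.
- **(A2)** The matrix $\sqrt N\,\Theta$ and its inverse are bounded.
- **(A3)** After a congruence of $\mathcal A$, $\mathcal M$ and $\hat{\mathcal M}$ by $\operatorname{diag}(W,I)$, for some nonsingular $W\in\mathbb C^{n\times n}$, the matrices $\mathcal A$, $\mathcal A^+$, $\mathcal M^{\pm1}$ and $\hat{\mathcal M}^{\pm1}$ are bounded. Moreover, $\Re\,x^*Ax\ge c\|x\|^2$ and $\Re\,y^*Cy\ge c\|Cy\|^2$ for all $x,y$.
- **(A4)** The rank of $\hat{\mathcal M}-V^*\mathcal MV$ is bounded. With $\hat Z=V^*Z$, the matrices $Z^*\mathcal MZ$ and $\hat Z^*\hat{\mathcal M}\hat Z$ have bounded inverses.

Assumption (A2) holds when the null space consists of the constant pressures, $m\asymp N$, and one pressure is fixed. Assumption (A3) expresses stability in an energy norm. Its last inequality holds for every bounded Hermitian semidefinite $C$. Corollary 2 and Section 4 verify the assumptions for EPSS preconditioners.

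Let $\omega_1,\dots,\omega_d$ be the eigenvalues of

$$
\Omega=\Xi\,\hat Z^*\hat{\mathcal M}\hat Z,\qquad \Xi=N^{-1}\Theta^{-1}(E^*\mathcal A^+E)\Theta^{-*}.
$$

**Lemma 4.** *Under (A2)–(A4), the rank of $L-K$ is bounded and $|\det L/\det K|\asymp N^{-d}$. Moreover, $|\omega_i|\asymp1$, and $L$ has eigenvalues $\lambda_1,\dots,\lambda_d$ with $(N\lambda_i)^{-1}-\omega_i\to0$.*

*Proof.* The congruence in (A3) changes $K$ and $L$ by the same similarity, and it leaves $\Theta$, $\Omega$ and (A4) unchanged. So assume $W=I$.

We have $L=GA_0G\hat{\mathcal M}^{-1}$ and $K=A_0M_0^{-1}$, where

$$
M_0=(U^*\mathcal M^{-1}U)^{-1}=U^*\mathcal MU-U^*\mathcal MZ(Z^*\mathcal MZ)^{-1}Z^*\mathcal MU.
$$

Thus $M_0^{\pm1}$ are bounded. In particular, (A1) follows from the other assumptions when $W=I$. By (10) and (A4), $\hat{\mathcal M}-M_0$ and $L-K$ have bounded rank. The matrix $M_0\hat{\mathcal M}^{-1}$ differs from $I$ by bounded rank, and it is bounded together with its inverse. Its determinant therefore has modulus $\asymp1$, and

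$$
|\det L/\det K|\asymp|\det\Theta|^2\asymp N^{-d}.
$$

Next, let $a\in\mathbb C^d$ be a unit vector, and let $u=\mathcal A^+Ea$ have blocks $x,y$. The vector $\mathcal Au=Ea-Z\Theta^*a$ has a zero first block and norm $1-o(1)$. By (A3),

$$
\Re\,a^*E^*\mathcal A^+Ea=\Re\,u^*\mathcal Au\ge c(\|x\|^2+\|Cy\|^2)\ge c'\|-Bx+Cy\|^2\ge c'/2.
$$

Hence $\Xi^{\pm1}$ and $\Omega^{\pm1}$ are bounded.

Let $\Pi=I-Z\Theta^{-1}E^*$. The identities $E^*\Pi=0$, $\mathcal A\Pi=\mathcal A$, $Z^*\Pi^*=0$ and $V^*\Pi^*=V^*$ give $\hat{\mathcal A}^{-1}=V^*\Pi\mathcal A^+\Pi^*V$. Consequently

$$
N^{-1}L^{-1}=F+O(N^{-1/2}),\qquad F=\hat{\mathcal M}\hat Z\,\Xi\,\hat Z^*.
$$

The nonzero eigenvalues of $F$ are the $\omega_i$. Also, $F$ is the orthogonal sum of a zero matrix and a bounded matrix of order at most $2d$. Its resolvent is therefore bounded, uniformly in $N$, at any fixed distance from its spectrum. It follows that a perturbation of norm $o(1)$ moves its eigenvalues, counted with multiplicity, by $o(1)$. ∎

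**Definition 2.** The upper and lower convergence factors of the singular problems are

$$
\overline\rho=\inf_{k\ge1}\limsup_{N\to\infty}\psi_k(K)^{1/k},\qquad \underline\rho=\liminf_{N\to\infty}\rho_{\log^6N}(K).
$$

Clearly $\underline\rho\le\overline\rho$. If both equal $\rho\in(0,1)$, we say that the factor $\rho$ is *persistent*.

The inequality $\overline\rho<1$ means that ideal GMRES converges independently of the mesh. Persistence means that it does not speed up within $\log^6N$ steps.

**Theorem 3.** *Assume (A1)–(A4). There is $\varepsilon_0\in(0,1/2)$ with the following properties.*

*(a) If $\mathrm{IT}(L,\varepsilon_0)$ is bounded along a subsequence, then $\psi_T(K)\to0$ along it for some fixed $T$.*

*In (b) and (c), assume also $\underline\rho>0$ and $\overline\rho<1$. Let $\varepsilon=\varepsilon_N\le\varepsilon_0$ with $\log(1/\varepsilon)=O(\log N)$.*

*(b) We have $\mathrm{IT}(K,\varepsilon)=O(\log(1/\varepsilon))$. Up to additive terms $o(\log N)$,*

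$$
\frac{\log(1/\varepsilon)}{|\log\underline\rho|}\le\mathrm{IT}(K,\varepsilon)\le\frac{\log(1/\varepsilon)}{|\log\overline\rho|},\qquad
\frac{\log(N/\varepsilon)}{|\log\underline\rho|}\le\mathrm{IT}(L,\varepsilon)\le\frac{\log(N^d/\varepsilon)}{|\log\overline\rho|}.
$$

*If $|\omega_i-\omega_l|\ge c$ for $i\ne l$, which is vacuous for $d=1$, then $N^d$ may replace $N$ in the lower bound. If in addition the factor $\rho$ is persistent, then*

$$
\mathrm{IT}(L,\varepsilon)-\mathrm{IT}(K,\varepsilon)=(d+o(1))\,\frac{\log N}{|\log\rho|}. \tag{11}
$$

*(c) Let $b$ be a standard complex Gaussian vector in the range of $\mathcal A$, and let $\varepsilon\le1/(N\log^2N)$. With probability tending to one,*

$$
\mathrm{IT}(L,V^*b,\varepsilon)\ge\frac{\log(\sqrt N/\varepsilon)}{|\log\underline\rho|}-o(\log N).
$$

*For a persistent factor $\rho$, grounding thus costs at least $(\frac12-o(1))\log N/|\log\rho|$ further steps for this same $b$.*

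*Proof.* After scaling, (A1) and Lemma 4 give (2) with $r$ and $\kappa$ independent of $N$. Theorem 2 with the single eigenvalue $\lambda_1$ gives

$$
\max_bR_k(L,b)\ge c\min\{1,\ Nk^{-3/2}\rho_T(K)^{k+1}\} \tag{12}
$$

for $k=O(\log N)$, with an integer $T=O(k^4)$ depending only on $k$, $r$ and $\kappa$. Choose $\varepsilon_0<\min(c,1/2)$.

(a) If the iteration count is at most a fixed $k$, then (12) forces $\rho_T(K)\to0$. Now use $\psi_T(K)\le\rho_T(K)$.

(b) Fix $\overline\rho<\rho_1<\rho_2<1$. There is $k_0$ with $\psi_{k_0}(K)\le\rho_1^{k_0}$ for all large $N$. Taking powers of the corresponding polynomial gives $\psi_k(K)=O(\rho_2^k)$. Theorem 1 with this $k_0$ gives $\psi_k(L)=O(N^d\rho_2^k)$. Both estimates are uniform in $k$ and $N$. Since $\rho_2$ may be arbitrarily close to $\overline\rho$, the upper bounds follow.

Fix $0<\rho_0<\underline\rho$. For large $N$ and all $T\le\log^6N$, we have $\rho_T(K)\ge\rho_0$. The right side of (12) then exceeds $\varepsilon$ for some

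$$
k=\log(N/\varepsilon)/|\log\rho_0|-O(\log\log N).
$$

Since $\rho_0$ is arbitrary, this proves the lower bound for $L$. If the $\omega_i$ are separated, then $\Lambda$ is bounded. In that case we use all $d$ eigenvalues in Theorem 2, decreasing $\varepsilon_0$ if necessary.

For $K$, apply Lemmas 2 and 3 to the pair $K,K$, with one arbitrary vector $y_1$. As in (9), they give $\max_bR_k(K,b)\ge\rho_0^{k+1}/(8\sqrt{2k+2})$ for $k=O(\log N)$. This proves the remaining lower bound.

(c) Write $b=U\xi$ with $\xi$ standard Gaussian, so that $V^*b=G\xi$. Let $y_1$ be a unit left eigenvector for $\lambda_1$. By (A2), $\|Gy_1\|\ge cN^{-1/2}$. With probability tending to one,

$$
\|G\xi\|\le\|\xi\|\le2\sqrt N,\qquad |y_1^*G\xi|\ge N^{-1/2}/\log N. \tag{13}
$$

Fix $k=O(\log N)$, and put $j=\lceil\log^{5/2}N\rceil$ and $\sigma=\rho_0^{k+1}/8$. Let $\mathcal F=\{f\in\mathbb P_k:\mu(f)=1\}$. Since $jk^3=o(\log^6N)$, Lemma 2 and (10) give $\sigma_j(f(L)G)\ge\sigma_{j+d}(f(L))\ge\sigma$ for $f\in\mathcal F$. For each such $f$,

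$$
\Pr\big(\|f(L)G\xi\|\le2\sigma\big)\le\Pr\Big(\sum_{i\le j}|\xi_i|^2\le4\Big)\le\frac{4^j}{j!}.
$$

By Lemma 1(a), $\mathcal F$ has a net of $e^{O(\log^2N)}$ points with mesh $\sigma/(2\sqrt N)$ in the $1$-norm of the coefficients. A union bound and (13) show that, with probability tending to one,

$$
\|f(L)G\xi\|\ge\sigma\mu(f)\qquad\text{for all nonzero } f\in\mathbb P_k.
$$

Let $p\in\mathbb P_k$ with $p(0)=1$. If $|p(\lambda_1)|>1/2$, then (13) shows that its relative residual exceeds $1/(4N\log N)>\varepsilon$. Otherwise Lemma 1(c) gives $\mu(p)\ge cN/k$, and the relative residual is at least $c'\sqrt N\rho_0^k/k$. This exceeds $\varepsilon$ for a suitable $k=\log(\sqrt N/\varepsilon)/|\log\rho_0|-O(\log\log N)$. Finally, let $\rho_0\uparrow\underline\rho$. ∎

The exception in (a) is needed: if $\psi_T(K)=0$, then $\psi_{(r+1)T}(L)=0$ by Theorem 1.

The delay comes from the small overlap $\Theta$ between the constraint and the null space. Indeed, the bounded rank and the estimate $|\det L/\det K|\asymp|\det\Theta|^2$ used neither (A2) nor the last condition in (A4). Under the other assumptions, the mean-value constraint $E=Z$ therefore preserves mesh independence, by Theorem 1.

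We now specialize to EPSS [15, 16]. Let $\mathcal A=\mathcal P+\mathcal S$ with $\mathcal S$ skew-Hermitian, and let $\Sigma$ be HPD. The preconditioner is

$$
\mathcal M=(\Sigma+\mathcal P)\Sigma^{-1}(\Sigma+\mathcal S).
$$

We form $\hat{\mathcal M}$ in the same way from $\hat\Sigma=V^*\Sigma V$, $V^*\mathcal PV$ and $V^*\mathcal SV$.

**Corollary 2.** *Assume (A2), and let $\mathcal A$ satisfy the conditions on it in (A3) with $W=I$. If $\Sigma^{\pm1}$ and $\mathcal S$ are bounded, then (A1)–(A4) hold and $\overline\rho<1$. Thus singular EPSS-preconditioned GMRES is mesh independent. The grounded iteration is not, unless $\psi_T(K)\to0$ for some fixed $T$.*

*Proof.* The Hermitian parts of $\Sigma+\mathcal P$ and $\Sigma+\mathcal S$ are at least $\Sigma$. Hence $\mathcal M^{\pm1}$ and $\hat{\mathcal M}^{\pm1}$ are bounded. The matrix $\Sigma^{-1}-V\hat\Sigma^{-1}V^*$ annihilates $\Sigma V$, so the rank in (A4) is at most $d$.

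Since $\mathcal P^*Z=\mathcal SZ$,

$$
Z^*\mathcal MZ=\big((\Sigma+\mathcal S)Z\big)^*\Sigma^{-1}(\Sigma+\mathcal S)Z\ge cI.
$$

The same computation applies to $\hat Z^*\hat{\mathcal M}\hat Z$ up to $o(1)$, because $\hat{\mathcal A}^*\hat Z=-V^*\mathcal A^*E\Theta$ and $\hat Z^*\hat Z=I-\Theta^*\Theta$. This proves (A3) and (A4), and hence (A1).

Let $Y=(\Sigma+\mathcal P)\Sigma^{-1/2}$ and $\tilde K=Y^{-1}\mathcal A\mathcal M^{-1}Y$. With $\tilde P=\Sigma^{-1/2}\mathcal P\Sigma^{-1/2}$ and $\tilde S=\Sigma^{-1/2}\mathcal S\Sigma^{-1/2}$, the matrix

$$
I-2\tilde K=(I+\tilde P)^{-1}(I-\tilde P)(I-\tilde S)(I+\tilde S)^{-1}
$$

is a contraction. Therefore $\|(I-\tilde K)v\|^2\le\|v\|^2-\|\tilde Kv\|^2$. Since $K^{-1}$ and $Y^{\pm1}$ are bounded, $\|\tilde Kv\|\ge c\|v\|$ on the range of $\tilde K$. Thus $\|(I-K)^k\|=O((1-c^2)^{k/2})$, and $\overline\rho<1$. The last assertion is Theorem 3(a). ∎

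The lower factor can be estimated from eigenvalues alone. For a finite union $J$ of nondegenerate compact intervals in $(0,\infty)$, let $\rho_J=\inf_k(\min_p\max_J|p|)^{1/k}$, with $p$ as in Definition 1. The infimum is also a limit, and Chebyshev's bounds give $0<\rho_J<1$.

**Lemma 5.** *If every point of $J$ lies within $O(N^{-c})$ of an eigenvalue of $K$, then $\underline\rho\ge\rho_J$.*

*Proof.* Let $\deg p\le\log^6N$. By Markov's inequality and Taylor's formula, moving a point of $J$ by a complex number of size $O(N^{-c})$ changes $p$ by $o(1)\max_J|p|$, uniformly in $p$. Hence $\psi_k(K)\ge(1-o(1))\rho_J^k$ for all $k\le\log^6N$. ∎

For an example of persistence, take $A=I$, $C=0$, $\mathcal S=0$ and $\Sigma=\operatorname{diag}(\alpha I,\beta I)$. Let the nonzero singular values of $B$ lie in a fixed interval $[s_0,s_1]$, with $0<s_0<s_1$, and fill it with gaps $O(N^{-c})$. Suppose that $\beta>4\alpha s_1^2$. The singular value decomposition splits $K$ into the scalar $1/(1+\alpha)$ and $2\times2$ blocks. The eigenvalues of these blocks are $z/(1+z)$, where $z^2-z/\alpha+s^2/(\alpha\beta)=0$. They fill a union $J$ of two disjoint intervals, and the eigenvector matrices are uniformly well conditioned. Thus $\overline\rho\le\rho_J\le\underline\rho$, and the factor $\rho_J$ is persistent.

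## 4 Application to the Oseen problem

As in [16], we take the Oseen equations

$$
-\nu\Delta\mathbf u+\mathbf w\cdot\nabla\mathbf u+\nabla p=\mathbf f,\qquad \nabla\cdot\mathbf u=0
$$

on the unit square, with Dirichlet conditions for the velocity. The viscosity $\nu>0$ is fixed, and $\mathbf w$ is bounded and divergence free. We use $Q_1$–$P_0$ elements on a uniform grid of width $h$, with $1/h$ even. Pressure jumps are stabilized on $2\times2$ macroelements with a fixed positive parameter.

Divide the system by $h^2$. Then $A=\nu A_1+A_2$, where the diffusion matrix $A_1$ is HPD and the convection matrix $A_2$ is skew-symmetric. The matrix $C$ is block diagonal, with one fixed $4\times4$ block repeated.

We use three standard facts.

1. The $i$th smallest eigenvalue of $A_1$ is at least $ci$, by the min–max principle. Hence $\|A_1^{-1}\|=O(1)$ and $\operatorname{trace}A_1^{-1}=O(\log N)$.
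2. We have $\|A_2A_1^{-1/2}\|=O(1)$, since $\mathbf w$ is bounded.
3. The matrix $S=C+\nu^{-1}BA_1^{-1}B^*$ is bounded, annihilates the constants, and is uniformly positive definite on their complement. This is the stability of the method [14].

**Theorem 4.** *Fix $\alpha,\beta>0$, and let $\Sigma=\operatorname{diag}(\alpha I,\beta I)$. Use the generalized shift-splitting preconditioners $\mathcal M=\Sigma+\mathcal A$ and $\hat{\mathcal M}=V^*\mathcal MV$, and ground any one pressure unknown. Then (A1)–(A4) hold and $0<\underline\rho\le\overline\rho<1$. In particular, for every sufficiently small fixed $\varepsilon$, GMRES in the Euclidean norm satisfies*

$$
\mathrm{IT}(K,\varepsilon)=O(1),\qquad \mathrm{IT}(L,\varepsilon)\asymp\log(1/h).
$$

*Proof.* Here $d=1$ and $|\Theta|=h$, which gives (A2). Take $W=A_1^{-1/2}$, and mark the transformed matrices by primes. The matrix $\mathcal A'$ is bounded, and $A'=\nu I+WA_2W$. The Schur complement of $A'$ in $\mathcal A'$ has Hermitian part at least $cS$, so $(\mathcal A')^+$ is bounded. The matrix $\mathcal M'$ is bounded and has Hermitian part at least $\min(\nu,\beta)I$. This proves (A3) and (A4).

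Since $W$ is bounded, so is $\mathcal A^+$. Let $\tilde A=\Sigma^{-1/2}\mathcal A\Sigma^{-1/2}$. Up to the similarity $\Sigma^{1/2}$, the matrix $K$ is $\tilde A(I+\tilde A)^{-1}$ restricted to the range of $\tilde A$. On this range,

$$
\|(I+\tilde A)v\|^2\ge\|v\|^2+\|\tilde Av\|^2\ge(1+c)\|v\|^2.
$$

Hence $K^{\pm1}$ are bounded and $\overline\rho<1$. The first inequality also holds for the grounded matrix, so $L$ is bounded. This proves (A1).

It remains to prove $\underline\rho>0$. We first locate eigenvalues of $S$. Let $S_{\rm per}$ be the same Schur complement for periodic velocities modulo constants. The Dirichlet velocities form a subspace of codimension $O(1/h)$, so $S-S_{\rm per}$ has rank $O(1/h)$.

For $\theta\in2\pi h\mathbb Z^2$, the four Fourier modes with frequencies $\theta+\pi a$, $a\in\{0,1\}^2$, span an invariant subspace of $S_{\rm per}$. For $\theta\notin\pi\mathbb Z^2$, the restriction to this subspace is

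$$
C(\theta)+\nu^{-1}\operatorname{diag}_a\varphi(\theta+\pi a),\qquad
\varphi(\theta)=\frac{s_1+s_2-2s_1s_2}{s_1+s_2-\frac43s_1s_2},\quad s_i=\sin^2\frac{\theta_i}2.
$$

The matrix $C(\theta)$ is smooth and unitarily similar to the fixed block of $C$. The sum $\sum_a\varphi(\theta+\pi a)$ equals $3$ at $(\pi/2,\pi/2)$ and $16/5$ at $(\pi/2,0)$. So one of the ordered eigenvalues is nonconstant on the segment joining these points. It is Lipschitz near the segment, and its values cover a nondegenerate compact interval $J_0\subset(0,\infty)$.

Counting frequencies in discs of radius $ch^{1/4}$, we find at least $c'h^{-3/2}$ eigenvalues of $S_{\rm per}$ within $h^{1/4}$ of each point of $J_0$. By interlacing, the same holds for $S$ with a smaller constant.

Next, drop the terms $WA_2W$ and $\alpha A_1^{-1}$ from $\mathcal A'$ and $\mathcal M'$. Their squared Frobenius norms are $O(\log N)$, and both preconditioners have bounded inverses. Therefore

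$$
\mathcal A'(\mathcal M')^{-1}=\begin{bmatrix}I&0\\X&S(\beta I+S)^{-1}\end{bmatrix}+Y,\qquad \|X\|=O(1),\quad \|Y\|_F^2=O(\log N).
$$

The spectrum of $S(\beta I+S)^{-1}$ stays away from $1$. Hence a block triangular similarity of bounded condition number removes $X$ and makes the first matrix Hermitian.

Kahan's theorem [13] states that, for Hermitian $H$ and arbitrary $Y$, the eigenvalues of $H$ and $H+Y$ can be paired so that their squared distances sum to at most $2\|Y\|_F^2$. In our case, only $O(h^{-1/2}\log N)$ eigenvalues can move by more than $h^{1/4}$. Thus every point of $J=\{s/(\beta+s):s\in J_0\}$ lies within $O(h^{1/4})$ of a nonzero eigenvalue of $\mathcal A\mathcal M^{-1}$, which is an eigenvalue of $K$. Lemma 5 gives $\underline\rho>0$, and Theorem 3(b) completes the proof. ∎

## 5 Conclusion

Under (A1)–(A4), grounding one unknown is a perturbation of bounded rank that divides the determinant by a factor of order $N$. For a persistent convergence factor $\rho$, this costs GMRES $(1+o(1))\log N/|\log\rho|$ steps in the worst case, without any assumption of normality. For the Oseen problem we proved the order of the delay, but not its constant. The lower bounds also hold for restarted GMRES, whose residuals are never smaller than those of full GMRES. We have not determined the additional cost of restarting.
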